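# A Linear Upper Bound for the Average Number of Active-Set Steps on Spherical Random Linear Programs with m ≥ 3n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods can be finished by a vertex-finding procedure that follows the projected objective. We allow this procedure to release restrictions and start it at the origin, with no interior-point phase. Suppose the $m$ restriction vectors are independent and uniform on the unit sphere of $\mathbb R^n$, where $m\ge 3n$ and $m$ exceeds an absolute constant. Then the procedure solves the linear program exactly in at most $3n$ steps on average, while $n$ steps are needed to reach any vertex. The same holds for every rotation-symmetric distribution with log-concave marginal tails. For arbitrary rotation-symmetric distributions and all $m\ge n$, the average is $O(n^{3/2}\ln n)$, and the exponent $3/2$ is best possible for this procedure.

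## 1 Introduction

We study the average effort of solving

$$\text{maximize } v^Tx\quad\text{subject to } a_1^Tx\le 1,\dots,a_m^Tx\le 1, \tag{P}$$

where $v,x,a_i\in\mathbb R^n$ and $m\ge n\ge2$. Let $X$ be the feasible region and $A$ the matrix with rows $a_i^T$. The origin is an interior point of $X$. We assume *nondegeneracy*: any $n$ or fewer of the vectors $a_1,\dots,a_m,v$ are linearly independent, and no point makes more than $n$ restrictions tight.

An interior-point method (IPM) treats (P) in three phases.

**Phase I** finds a well-centered point.

**Phase IIa** reduces the duality gap until the iterate is better than the second best vertex.

**Phase IIb** runs a vertex-finding procedure VF. It moves along the projection of $v$ onto the current face, keeps each restriction it meets, and reaches a vertex after $n$ steps.

Huhn and Borgwardt [11] analyzed this scheme in the *rotation-symmetry model* (RSM):

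> $a_1,\dots,a_m,v$ are independent and have a common rotation-invariant distribution on $\mathbb R^n\setminus\{0\}$.

Nondegeneracy then holds almost surely. For the uniform distribution on the sphere, fixed $n$ and $m\to\infty$, their result gives $O(\sqrt m\ln m)$ iterations on average for Phase II of a short-step IPM. Phase I is treated in [12]. Their purpose was to compare solution methods within one stochastic model.

For pivoting methods, computational experience suggests a number of steps linear in the dimension. The bounds proved for complete algorithms are larger. In the RSM, Borgwardt [4, 5] obtained $O(m^{1/(n-1)}n^2)$ shadow-vertex pivots for Phase II and $O(m^{1/(n-1)}n^3)$ in total. The first bound is asymptotically sharp on the sphere, where even the diameter of $X$ grows like $m^{1/(n-1)}$ for fixed $n$ [3]. In sign-invariant models a single parametric sweep has linear average length [10], but the complete algorithm of [1] is quadratic. The smoothed bound of [2] contains the factor $n^{11/4}$.

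The main result of this paper is that Phase IIb can do the whole work in a linear number of steps. We add one ratio test to VF, so that it can release restrictions, and start it at the origin. Let $S$ be the number of steps, each of which adds or releases one restriction. Let $\bar G(s)$ be the probability that a fixed coordinate of $a_1$ exceeds $s$. We say that the distribution has *log-concave tails* if $\ln\bar G$ is concave on $[0,\infty)$. This covers the sphere, the ball, the normal distribution and every rotation-invariant log-concave density. We prove the following.

a) With log-concave tails, $\mathbb E[S]\le3n$ if $m\ge3n$ and $m$ exceeds an absolute constant. The bound stays linear for $m\ge\kappa n$ with any fixed $\kappa>2$, and its coefficient tends to $2$ as $m/n\to\infty$.

b) With log-concave tails, $\mathbb E[S]=O(n\ln n)$ for all $m\ge n$.

c) For every distribution of the RSM and all $m\ge n$, $\mathbb E[S]=O(n^{3/2}\ln n)$. Some distributions require $\Omega(n^{3/2})$ steps.

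None of these bounds grows with $m$. The order in a) is optimal, since a vertex has $n$ tight restrictions. To our knowledge it is the first linear bound for a complete pivoting algorithm in the RSM. In case a), solving (P) exactly costs $O(mn^2)$ operations on average, the order of a single IPM iteration with classical dense linear algebra.

The procedure passes through faces of all dimensions, so it is an active-set method and not a simplex variant. Our claim concerns the number of steps. IPMs with elaborate data structures have better operation counts when $m\gg n$ [6].

The procedure itself is classical. It is parametric quadratic programming [18] applied to the quadratic regularization of (P), whose exactness goes back to [14]. For the related Lasso path, polynomial smoothed bounds are given in [13]. Our analysis uses the deletion of one restriction as in the sampling lemma [8], Crofton's method [16], and a variant of Stein's identity for projections [15]. It also uses Wendel's sign argument [17] and the moment argument of Campi and Garatti [7].

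Section 2 describes the procedure and its path. Section 3 expresses $\mathbb E[S]$ as a length of that path and bounds the main part of this length by $2n$. Section 4 controls the remainder. Section 5 collects the results.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|_q$ is the $L^q$-norm of a random variable, and $C$ denotes absolute constants. Only the direction of $v$ affects $S$, so we take $v$ standard normal or of unit length as convenient.

## 2 A Vertex-Finding Procedure with Release

This section applies to any number of restrictions, including fewer than $n$. For an index set $I$, let $A_I$ consist of the rows in $I$, and let $P_I$ be the orthogonal projection onto $\ker A_I$.

**Vertex-Finding with Release: VFR$(A,v)$**

**Initialization:** $I:=\emptyset$, $t:=0$, $x:=0$, $\lambda:=0\in\mathbb R^m$.

**Typical step:**

1) Calculate $y:=(A_IA_I^T)^{-1}A_Iv$ and $d:=v-A_I^Ty=P_Iv$.

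2) Let $\delta$ be the smallest of the numbers
$$\frac{1-a_j^Tx}{a_j^Td}\quad(j\notin I,\ a_j^Td>0),\qquad \frac{\lambda_j}{-y_j}\quad(j\in I,\ y_j<0).$$
If there is no such number, STOP.

3) Set $x:=x+\delta d$, $\lambda_I:=\lambda_I+\delta y$ and $t:=t+\delta$. If the minimizing index is outside $I$, add it to $I$. Otherwise release it from $I$. Go to 1).

**Output:** the point $x$ if $d=0$, and the direction $d$ otherwise.

$S$ counts the executions of 3). Without the second family of ratios, this is the procedure VF of [11]. Let $x(t)$ be the point of $X$ nearest to $tv$, and put $z(t)=x(t)/t$.

**Lemma 1:** *For nondegenerate $A$ and almost every $v$ the following holds.*

*a) VFR traces the path $x(t)$, $t\ge0$, and $S\le 2^m$. Its steps are the moments at which a multiplier $\lambda_j(t)$ starts or ceases to be positive, one index at a time.*

*b) The final direction $d$ equals $z_\infty:=\lim_{t\to\infty}z(t)$. It is the projection of $v$ onto the cone $\{z: Az\le0\}$. If $z_\infty=0$, then $|I|=n$ and $x$ is the optimal vertex. Otherwise (P) is unbounded along $z_\infty$.*

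*c) A set $I$ with $|I|<n$ is the final set if and only if its vector $y$ is positive and $a_j^TP_Iv<0$ for all $j\notin I$.*

*d) For $m\ge n$, a step costs $O(mn)$ operations.*

*Proof.* a) The procedure maintains
$$tv=x+A^T\lambda,\qquad x\in X,\qquad\lambda\ge0,\qquad\lambda_i(1-a_i^Tx)=0\ \text{ for all } i. \tag{1}$$
These conditions characterize $x(t)$. They also determine $\lambda$, because the tight rows are independent.

Call $j$ *critical* if $a_j^Tx=1$ and $\lambda_j=0$. Suppose two indices are critical, and let $K$ be the set of tight restrictions. Then $tv$ lies in the sum of $\{x:A_Kx=\mathbf 1\}$ and the span of $|K|-2$ rows. This is an affine space of dimension $n-2$, and almost every ray misses all such spaces. So there are no ties in 2).

For $j\notin I$ and $|I|<n$, the $j$-th entry of the vector $y$ belonging to $I\cup\{j\}$ is
$$y_j=a_j^TP_Iv\,/\,|P_Ia_j|^2. \tag{2}$$
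Hence an index just added has a growing multiplier, and an index just released has a growing slack. Thus $\delta>0$ in every step. For fixed $I$, both $x$ and $\lambda$ are affine in $t$. So (1) holds on an interval of $t$, which the procedure leaves at its right end. Therefore no set $I$ recurs.

b) At the end we have $v=d+A_I^Ty$, $y\ge0$, $Ad\le0$ and $A_Id=0$. So $d$ is the stated projection. If $d=0$, then $|I|=n$ by nondegeneracy, and $y$ certifies optimality. Otherwise $v^Td=|d|^2>0$.

c) For almost every $v$, none of the numbers $y_i$ and $a_j^TP_Iv$ $(j\notin I)$ vanishes for any $I$ with $|I|<n$. So a final set with $|I|<n$ satisfies the conditions. Conversely, the conditions imply $P_Iv=z_\infty\neq0$ and $I=\{i:a_i^Tz_\infty=0\}$, which identifies $I$ as the final set.

d) The ratios cost $O(mn)$. A QR factorization of $A_I^T$ can be updated in $O(n^2)$ operations [9]. ∎

From now on a prime denotes the derivative $t\,\frac{d}{dt}$, and $\int f$ means $\int_0^\infty f\,dt/t$. Along the path define
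$$R=|x|,\qquad \eta=\frac{|z|}{|v|},\qquad c=\frac{v^Tx}{|v|\,|x|},\qquad u=\frac{|P_Ix|^2}{|x|^2}\in[0,1].$$
Let $\theta$ be the arc length travelled by $x/|x|$ on the unit sphere.

**Lemma 2:** *Between steps,*
$$R'=uR,\qquad \eta'=-(1-u)\eta,\qquad \theta'=\sqrt{u(1-u)},\qquad c'=-u(c-\eta).$$
*Moreover $c\ge\eta>0$. Hence $R$ is nondecreasing, while $\eta$ and $c$ are nonincreasing and start at $1$.*

*Proof.* Between steps $x=x_I+tP_Iv$, where $x_I=A_I^T(A_IA_I^T)^{-1}\mathbf 1$ is orthogonal to $\ker A_I$. So $x'=tP_Iv=P_Ix$. This gives $RR'=|P_Ix|^2$ and the first two formulas. The third follows from $uR^2=|x'|^2=R'^2+R^2\theta'^2$. The fourth follows from $(v^Tx)'=uR^2/t$. Finally, (1) gives $x^T(tv-x)=\mathbf 1^T\lambda\ge0$, which means $c\ge\eta$. ∎

When $I\ne\emptyset$ we have $x_I\neq0$, so $u<1$ and $\eta$ decreases strictly.

## 3 The Length of the Path and its Impact on the Number of Steps

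Delete restriction $j$, and let $x^j(t)$ be the path of the reduced problem. If $a_j^Tx^j(t)\le1$, then $x^j(t)$ satisfies (1) for the full problem with $\lambda_j=0$. Conversely, if $\lambda_j(t)=0$, then $x(t)$ satisfies (1) for the reduced problem. Therefore
$$\lambda_j(t)>0\iff a_j^Tx^j(t)>1,\qquad\text{and}\qquad x(t)=x^j(t)\ \text{ whenever }\lambda_j(t)=0. \tag{3}$$
The polygonal path $x^j$ is independent of $a_j$, so almost surely none of its corners lies on the hyperplane $a_j^Tx=1$. By (3), the steps with index $j$ are exactly the crossings of $x^j$ with this hyperplane. Outward crossings add $j$, and inward crossings release it. We write $\mathbb E^-$ for expectations that refer to a path with $m-1$ restrictions.

Let $a$ be an independent restriction vector, and let $\varrho$ be the length of its projection onto a fixed two-dimensional subspace. The polar angle of that projection is uniform and independent of $\varrho$. Put
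$$\alpha=\arccos\min\{1,\,1/(\varrho R)\}\in[0,\pi/2).$$
A point at distance $R$ from the origin violates the restriction $a$ with probability
$$p=p(R)=\bar G(1/R)=\tfrac1\pi\,\mathbb E_\varrho[\alpha].$$
Along a path, $\alpha$ is absolutely continuous, with $\alpha'=u\cot\alpha$ where $\alpha>0$. By Tonelli's theorem $p$ is absolutely continuous too, and $p'=\mathbb E_\varrho[\alpha']/\pi$ almost everywhere. Define
$$\Gamma=\tfrac1\pi\,\mathbb E_\varrho\big[\max\{\theta',\alpha'\}\,1_{\alpha>0}\big],\qquad Q=\sqrt{p'\,\big(p'+(1-u)p\big)}.$$

**Lemma 3:** *For every distribution of the RSM:*

*a) $\mathbb E[S]=m\,\mathbb E^-\!\int\Gamma$.*

*b) $\Gamma\le Q+\frac2\pi\,p\,\theta'$ at almost all times.*

*c) For $\beta>0$, $\Gamma\le Q\sqrt{1+4/(\pi^2\beta)}$ at almost all times at which $p'\ge\beta up$.*

*Proof.* a) Each segment of the reduced path lies in a two-dimensional subspace, in which $\theta$ serves as polar angle. Let $(\varrho,\vartheta)$ be the polar coordinates of the projection of $a_j$ onto this subspace. Apart from a null event, crossings occur exactly when $\alpha>0$ and $\vartheta\equiv\theta\pm\alpha \pmod{2\pi}$. For fixed $\varrho$, the mean number of such times on the segment is the integral of
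$$\tfrac1{2\pi}\big(|\theta'+\alpha'|+|\theta'-\alpha'|\big)1_{\alpha>0}=\tfrac1\pi\max\{\theta',\alpha'\}1_{\alpha>0}.$$
Average over $\varrho$, and sum over the segments and over $j$.

For b) and c), put $h=\alpha\cot\alpha\in(0,1]$. The function $(1-h)/\alpha^2=\frac13+\frac{\alpha^2}{45}+\cdots$ has positive Taylor coefficients. Comparing with its value at $\pi/2$ gives
$$1-h\le 4\alpha^2/\pi^2\le2\alpha/\pi. \tag{4}$$

b) We have $h\theta'^2=\alpha'(1-u)\alpha$. Therefore
$$\max\{\theta',\alpha'\}\le\sqrt{\alpha'^2+h\theta'^2}+(1-\sqrt h)\,\theta'\le\sqrt{\alpha'\big(\alpha'+(1-u)\alpha\big)}+\tfrac2\pi\alpha\theta'.$$
Now average over $\varrho$ and apply the Cauchy–Schwarz inequality.

c) We have $\alpha'\le u/\alpha$, and (4) gives $u/\alpha\le\alpha'+4u\alpha/\pi^2$. Therefore
$$\max\{\theta',\alpha'\}^2\le\alpha'^2+u(1-u)\le\frac u\alpha\big(\alpha'+(1-u)\alpha\big)\le\Big(\alpha'+\frac{4u\alpha}{\pi^2}\Big)\big(\alpha'+(1-u)\alpha\big).$$
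By Cauchy–Schwarz, $\Gamma^2\le(p'+4up/\pi^2)(p'+(1-u)p)$. ∎

To bound $\int Q$, we count the steps with signs and use $|z|$ as a clock. For $r>0$ let
$$t_r=\inf\{t>0:|z(t)|<r\}\in[0,\infty].$$
Let $z_r$ be the value of $z$ at time $t_r$, and let $k_r$ be the number of positive multipliers at that time. For $t_r=0$ this means $z_r=v$ and $k_r=0$. For $t_r=\infty$ it means the final values $z_\infty$ and $k_\infty$.

**Lemma 4:** *Let $A$ be fixed and nondegenerate, with any number of rows, and let $v$ be standard normal. Then for every $r>0$,*
$$\mathbb E[k_\infty-k_r]=\mathbb E\big[v^T(z_r-z_\infty)\big].$$

*Proof.* It suffices to show
$$\mathbb E\big[k_r-v^T(v-z_r)\big]=0. \tag{5}$$
Indeed, letting $r\to0$ gives the same identity for $k_\infty$ and $z_\infty$ by dominated convergence, and we then subtract.

Split the space of vectors $v$ according to the set $I$ of positive multipliers at time $t_r$, and according to whether $t_r$ is finite. For $I=\emptyset$ the integrand in (5) vanishes. For $I\ne\emptyset$ let $N_I=\{A_I^T\lambda:\lambda>0\}$. Up to null sets, the two parts belonging to $I$ have the form $Z+N_I$, and $z_r=z$ when $v=z+w$ with $z\in Z$ and $w\in N_I$:

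- For $t_r<\infty$, take $Z=\{rx/|x|: x\in X,\ A_Ix=\mathbf 1\}$. This follows from (1) with $t=|x|/r$ and from the strict decrease of $|z|$.
- For $t_r=\infty$, take $Z=\{z\in\ker A_I:\ |z|\ge r,\ a_j^Tz<0\text{ for }j\notin I\}$. This follows from Lemma 1c).

In both cases $P_I$ is injective on $Z$. In the first case this is because $x=x_I+\xi$ with $\xi\in\ker A_I$ gives $P_I(x/|x|)=\xi/\sqrt{|x_I|^2+|\xi|^2}$.

So once $P_Iv$ is fixed, $v$ ranges over at most one translate $z+N_I$. On this translate,
$$\int_{N_I}\big(|I|-(z+w)^Tw\big)\,e^{-|z+w|^2/2}\,dw=0.$$
To see this, note that the left side is the derivative at $\sigma=1$ of $\sigma^{|I|}\int_{N_I}e^{-|z+\sigma w|^2/2}dw$. That expression is constant in $\sigma$, because $N_I$ is a cone of dimension $|I|$. Fubini's theorem now gives (5). ∎

**Theorem 5:** *For every distribution of the RSM and all $m\ge n\ge2$,*
$$m\,\mathbb E^-\!\int Q\ \le\ 2n.$$

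*Proof.* Let $v$ be standard normal and fix $r>0$. The values of $\eta$ at the steps do not depend on $|v|$, so almost surely no step has $|z|=r$. Thus $k_\infty-k_r$ is the number of additions minus the number of releases among the steps with $|z|<r$.

By (3), those steps with index $j$ are the crossings of $x^j$ at times with $|x^j(t)|/t<r$. These times form a half-line, possibly empty, that does not depend on $a_j$. The signed number of crossings is the change of the indicator of $a_j^Tx^j>1$ over this half-line. Its mean over $a_j$ is the increase of $p$. Together with Lemma 4 we obtain
$$m\,\mathbb E^-\!\int\chi(|z|)\,p'=\mathbb E\int\chi(|z|)\,(-v^Tz)' \tag{6}$$
for $\chi=1_{(0,r)}$.

By Lemma 2, $v^Tz=|v|^2\eta c$ is nonincreasing. So both sides of (6) integrate $\chi$ against finite positive measures on $(0,\infty)$. These measures agree on all intervals $(0,r)$, and hence (6) holds for all measurable $\chi\ge0$.

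Take $\chi(r)=r^\gamma$ with $\gamma=\pm\frac12$. The length $|v|$ is independent of $A$ and of the direction of $v$, and $\mathbb E|v|^{\gamma+2}=(n+\gamma)\,\mathbb E|v|^\gamma$. Hence
$$m\,\mathbb E^-\!\int\eta^{\pm1/2}p'=(n\pm\tfrac12)\,M_\pm,\qquad\text{where } M_\pm=\mathbb E\int\eta^{\pm1/2}(-\eta c)'. \tag{7}$$

Next consider $\Psi=2c\,(\eta^{1/2}+\eta^{3/2})$. It starts at $4$ and stays nonnegative. Differentiation gives
$$-\Psi'-(\eta^{-1/2}+3\eta^{1/2})(-\eta c)'=(\eta^{1/2}-\eta^{3/2})(-c')\ge0.$$
Therefore
$$M_-+3M_+\le4. \tag{8}$$

Since $p$ starts at $0$, integration by parts gives
$$\int\eta^{1/2}(1-u)p=-2\int p\,(\eta^{1/2})'\le2\int\eta^{1/2}p'.$$
Now apply Cauchy–Schwarz, then (7), then (8):
$$m\,\mathbb E^-\!\!\int Q\le\Big(m\,\mathbb E^-\!\!\int\eta^{-1/2}p'\Big)^{1/2}\Big(3m\,\mathbb E^-\!\!\int\eta^{1/2}p'\Big)^{1/2}\le n\sqrt{3M_-M_+}\le n\,\frac{M_-+3M_+}2\le2n.\qquad∎$$

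## 4 Stochastic Geometry of the End of the Path

It remains to control the term $p\,\theta'$ in Lemma 3b). We need the final value $p_\infty$ of $p$ and the total angle $\Theta=\int\theta'$. In this section the problem has $N\ge1$ restrictions. Put
$$B(N,q)=\sum_{k<n}\binom Nk q^k(1-q)^{N-k}.$$
We use the elementary fact that a coordinate of a uniform unit vector has absolute value at most $\varepsilon$ with probability at most $\sqrt n\,\varepsilon$.

**Lemma 6:** *For every distribution of the RSM:*

*a) Let $|I|<n$, and let the event $D$ be invariant under sign changes of the $a_i$. Then*
$$\mathbb P(I\text{ is the final set, and }D)=2^{-N}\,\mathbb P(D).$$
*In particular $\mathbb P(z_\infty\ne0)=B(N,\frac12)$.*

*b) $\mathbb P(p_\infty>q)=B(N,q)$ for $0\le q<\frac12$, and $\|(N+1)p_\infty\|_4\le n+3$.*

*c) If $v$ and all $a_i$ are unit vectors, the final vector $y$ satisfies $\mathbb P(\mathbf 1^Ty>h)\le2Nn^{5/2}/h$ for all $h>0$.*

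*Proof.* a) Lemma 1c) imposes $N$ sign conditions. Replacing $a_i$ by $-a_i$ reverses the $i$-th condition and preserves the others. So exactly one of the $2^N$ equally likely sign patterns satisfies all of them.

b) If $z_\infty\neq0$, then $R\to\infty$ and $p_\infty=\frac12$. This settles the case $N<n$.

Let $N\ge n$. Let $\nu$ be the law of $p_\infty$ for $n$ restrictions, restricted to the event that an optimum exists. A set of $n$ restrictions is the optimal basis exactly when it has an optimum of its own and this optimum satisfies the other restrictions. Hence
$$\mathbb P(z_\infty=0,\ p_\infty\in dq)=\binom Nn(1-q)^{N-n}\,\nu(dq). \tag{9}$$
By a), the total mass of (9) is
$$1-B(N,\tfrac12)=\binom Nn\int_0^{1/2}(1-q)^{N-n}\,nq^{n-1}\,dq.$$
This holds for all $N\ge n$, so it determines all moments of $\nu$. Thus $\nu(dq)=nq^{n-1}dq$ on $[0,\frac12]$.

It follows that $p_\infty$ is distributed as $\min\{W,\frac12\}$, where $W$ is the $n$-th smallest of $N$ independent uniform variables on $[0,1]$. Both claims follow, since $\mathbb E[W^4]=\prod_{i=0}^3\frac{n+i}{N+1+i}$.

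c) If $z_\infty=0$, then $\mathbf 1^Ty=v^Tx\le|x|$ at the optimum. The density of (9) is at most $N$. So this case contributes at most $N(\frac12-p(h))\le N\sqrt n/h$.

If $z_\infty\ne0$, then (2) gives $y_i\le1/|P_{I\setminus\{i\}}a_i|$. So $\mathbf 1^Ty>h$ forces $|P_{I\setminus\{i\}}a_i|<n/h$ for some $i\in I$. For fixed $I$ this event is sign-invariant and has probability at most $n^{5/2}/h$. Now apply a) and sum over $I$. ∎

**Lemma 7:** *Let $\Lambda=\ln(\max_i|a_i|/\min_i|a_i|)$. For every distribution of the RSM and every $N\ge1$,*
$$\mathbb E[\Theta^2]\le C\ln n\cdot\min\big\{n\ln n,\ \ln n+\|\Lambda\|_3\big\}.$$

*Proof.* **Step 1: the point rarely moves when $\eta$ is small.** Put $Y=\int1_{u>0}\,\eta^{-3/2}(-\eta')$. We claim that $\mathbb E[Y]\le6n$.

Let $v$ be standard normal, and let $D_r$ be the event that $0<t_r<\infty$ and $k_r<n$. Checking the cases $z_\infty=0$, $0<|z_\infty|<r$ and $|z_\infty|\ge r$ shows that
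$$1_{D_r}\le k_\infty-k_r+n\,1_{0<|z_\infty|<r}.$$
Lemma 4 gives $\mathbb E[k_\infty-k_r]\le r\,\mathbb E|v|\le r\sqrt n$. Lemma 6a), applied to the events $|P_Iv|<r$, gives $\mathbb P(0<|z_\infty|<r)\le r$. So $\mathbb P(D_r)\le2nr$.

Since $u>0$ implies $|I|<n$, the substitution $r=|v|\eta$ yields
$$\mathbb E|v|^{-1/2}\cdot\mathbb E[Y]\le\int_0^\infty\min\{1,2nr\}\,r^{-3/2}\,dr=4\sqrt{2n}.$$
By Jensen's inequality $\mathbb E|v|^{-1/2}\ge n^{-1/4}$, and the claim follows.

From now on let $|v|=1$. For a set $T$ of times put $\mu(T)=\int_T1_{u>0}(1-u)$. By Lemma 2 and Cauchy–Schwarz,
$$\int_T\theta'\le\Big(\mu(T)\int_T(\ln R)'\Big)^{1/2}. \tag{10}$$
If $\eta$ varies by at most $\varepsilon$ on an interval $T$, then Hölder's inequality gives
$$\mu(T)=\int_T1_{u>0}\,\eta^{-1}(-\eta')\le Y^{2/3}\varepsilon^{1/3}. \tag{11}$$
Splitting the path at $\eta=n^{-2}$ shows that the total mass $\mu_0$ of $\mu$ is at most $2\ln n+(Y/n)^{2/3}$. Thus $\|\mu_0\|_{3/2}\le C\ln n$.

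**Step 2: division into stages.** Write the restrictions as $\bar a_i^Tx\le b_i$ with unit vectors $\bar a_i$, numbered so that $b_1\le\dots\le b_N$. The $\bar a_i$ are independent and uniform.

Apply VFR to the auxiliary problem with restrictions $\bar a_i^Tx\le1$, $i\le j$. Let $d_j$ be its final direction and $H_j$ its final value of $\mathbf 1^Ty$. By Lemma 1b), $d_j$ is also the final direction when the right-hand sides are $b_1,\dots,b_j$.

Let $J$ be the first $j$ with $d_j=0$, or $J=N$ if there is none. By Lemma 6a), $J$ is stochastically dominated by the number of fair coin tosses needed for $n$ heads. So $\|J\|_6\le Cn$.

Put $H=\max\{1,H_1,\dots,H_J\}$. By Lemma 6c), the probability that $H_j>j^3h$ for some $j$ is at most $4n^{5/2}/h$. Together with the bound on $J$, this gives $\|\ln H\|_6\le C\ln n$.

For $j<J$, let *stage $j$* be the part of the path with $b_j\le R<b_{j+1}$. Let stage $J$ be the part with $R\ge b_J$. Before stage 1 we have $\theta'=0$. In stage $j$,
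$$|d_j|\le\eta\le|d_j|+b_jH/R. \tag{12}$$
The upper bound follows from
$$\eta R\le v^Tx=d_j^Tx+\sum_i y_i\,\bar a_i^Tx\le|d_j|R+b_jH_j,$$
where $y$ belongs to the $j$-th auxiliary problem. The lower bound is trivial if $d_j=0$. Otherwise no restriction with index above $j$ is tight in stage $j$. So $x(t)$ lies on the path for the first $j$ restrictions, along which $\eta$ decreases to $|d_j|$.

**Step 3: summation.** Call a time in stage $j$ *early* if $R<n^8Hb_j$, and *late* otherwise.

Cut the late part of stage $j$ into the pieces $e^i\le R/(n^8Hb_j)<e^{i+1}$, $i\ge0$. By (12), $\eta$ varies by at most $n^{-8}e^{-i}$ on piece $i$. By (10) and (11), this piece contributes at most $Y^{1/3}n^{-4/3}e^{-i/6}$ to $\Theta$.

Over all early times together, $\ln R$ grows by at most
$$L=\min\{J\ln(n^8H),\ \Lambda+\ln(n^8H)\}.$$
Applying (10) to the early times, we obtain
$$\Theta\le\sqrt{\mu_0L}+7J\,Y^{1/3}n^{-4/3}.$$
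By Hölder's inequality,
$$\mathbb E[\mu_0L]\le\|\mu_0\|_{3/2}\|L\|_3,\qquad \mathbb E[J^2Y^{2/3}]\le\|J\|_6^2\,(\mathbb E Y)^{2/3}\le Cn^{8/3}.$$
Step 2 gives $\|L\|_3\le C\min\{n\ln n,\ \ln n+\|\Lambda\|_3\}$. This proves the lemma. ∎

## 5 Results for the Average Complexity of the Procedure

Lemma 3a), Lemma 3b), Theorem 5 and Lemma 6b) give, for every distribution of the RSM,
$$\mathbb E[S]\le2n+\tfrac2\pi\,\mathbb E^-[m\,p_\infty\Theta]\le2n+(n+3)\,\|\Theta\|_2, \tag{13}$$
where $\Theta$ refers to $m-1$ restrictions. Polynomial decay of the tail gives a much better bound. Let $g$ be the density of one coordinate of $a_1$.

**Theorem 8:** *Let the data follow the RSM with $m\ge n\ge2$. Let $0<p_0<\frac12$ and $\beta>0$. Suppose that $s\,g(s)\ge\beta\,\bar G(s)$ for almost all $s$ with $\bar G(s)\le p_0$. Then*
$$\mathbb E[S]\le2n\sqrt{1+\frac4{\pi^2\beta}}\;+\;C\,n^{3/2}\ln n\cdot B(m-1,p_0)^{1/4}.$$

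*Proof.* With $s=1/R$ we have $p'=u\,s\,g(s)$. So Lemma 3c) applies while $p\le p_0$. Afterwards we use Lemma 3b). By Theorem 5,
$$\mathbb E[S]\le2n\sqrt{1+\frac4{\pi^2\beta}}+\mathbb E^-\big[m\,p_\infty\,\Theta\,1_{p_\infty>p_0}\big].$$
By Hölder's inequality, the last term is at most $\|mp_\infty\|_4\,\|\Theta\|_2\,\mathbb P(p_\infty>p_0)^{1/4}$. Apply Lemmas 6b) and 7 with $N=m-1$. ∎

We come to the main result.

**Theorem 9:** *Let the data follow a distribution of the RSM with log-concave tails, and let $n\ge2$.*

*a) For $\kappa>2$ and $\varepsilon>0$ there is an $m_0$, depending only on $\kappa$ and $\varepsilon$, such that for all $m\ge\max\{\kappa n,m_0\}$,*
$$(1-\varepsilon)\,n\le\mathbb E[S]\le\Big(2\sqrt{1+\frac4{\pi^2\ln(\kappa/2)}}+\varepsilon\Big)\,n.$$

*b) There is an absolute constant $m_0$ such that $\mathbb E[S]\le3n$ for all $m\ge\max\{3n,m_0\}$. For all $m\ge3n$, VFR solves (P) with $O(mn^2)$ operations on average.*

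*c) $\mathbb E[S]\le Cn\ln n$ for all $m\ge n$.*

*Proof.* a) The function $-\ln\bar G$ is convex, and $\bar G(0)=\frac12$. So wherever $\bar G(s)>0$,
$$\frac{s\,g(s)}{\bar G(s)}\ge\ln\frac1{2\bar G(s)}.$$
Hence Theorem 8 applies for every $p_0<\frac12$ with $\beta=\ln(1/(2p_0))$.

Choose $p_0>1/\kappa$ so close to $1/\kappa$ that the first term of Theorem 8 is at most the claimed bound minus $\varepsilon n/2$. Since $(n-1)/(m-1)\le1/\kappa$, Hoeffding's inequality gives
$$B(m-1,p_0)\le\exp\big(-2(m-1)(p_0-1/\kappa)^2\big).$$
As $n\le m$, the second term of Theorem 8 tends to zero for $m\to\infty$, uniformly in $n$ and in the distribution.

For the lower bound, $S\ge n$ whenever (P) has an optimum. This event has probability $1-B(m,\frac12)$, which tends to $1$ uniformly.

b) Take $\kappa=3$ in a), and note that $2\sqrt{1+4/(\pi^2\ln1.5)}<2.83$. For $m<m_0$ we have $S\le2^{m_0}$. The operation count follows from Lemma 1d).

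c) By b), only $m<3n$ remains. Rescale all $a_i$ by a common factor so that $\bar G(1)=\frac14$. This does not change $\Lambda$. Concavity gives $\bar G(s)\ge2^{-1-s}$ for $s\le1$ and $\bar G(s)\le2^{-1-s}$ for $s\ge1$. So for $s\ge1$,
$$\mathbb P(|a_1|\le1/s)\le1-2\bar G(1/s)\le1/s,\qquad\mathbb P(|a_1|>s\sqrt n)\le2n\,\bar G(s)\le n/s.$$
A union bound gives $\mathbb P(\Lambda>\ln(s^2\sqrt n))\le3n(n+1)/s$, and hence $\|\Lambda\|_3\le C\ln n$. Lemma 7 yields $\|\Theta\|_2\le C\ln n$, and (13) completes the proof. ∎

**Remark:** Theorem 8 also covers heavy tails. For the multivariate Cauchy distribution, $s\,g(s)/\bar G(s)=\sin(2\pi q)/(2\pi q)$ with $q=\bar G(s)$. So we may take $\beta=\sin(2\pi p_0)/(2\pi p_0)$, and $\mathbb E[S]=O(n)$ again holds for $m\ge\kappa n$ with fixed $\kappa>2$.

Some condition on the tails is necessary for a linear bound. The last theorem determines the worst case over the whole model up to a logarithm.

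**Theorem 10:** *Let $m\ge n\ge2$.*

*a) For every distribution of the RSM, $\mathbb E[S]\le Cn^{3/2}\ln n$.*

*b) There is a distribution of the RSM, depending on $m$ and $n$, with $\mathbb E[S]\ge(n-1)^2/(16\sqrt n)$.*

*Proof.* a) Combine (13) with Lemma 7.

b) Let $a_i=e^{-U_i/\varepsilon}\,\bar a_i$, where $U_i$ is uniform on $(0,1)$ and $\bar a_i$ is an independent uniform unit vector. Let $|v|=1$. We estimate the formula of Lemma 3a) from below as $\varepsilon\to0$.

Number the $m-1$ restrictions so that $U_1<\dots<U_{m-1}$, and put $U_0=0$ and $U_m=1$. For $0\le j\le n-1$ let
$$w_j=\tfrac12(U_j+U_{j+1}),\qquad \tau_j=e^{w_j/\varepsilon}.$$
Then $\mathbb E[w_j]=(j+\frac12)/m$. Let $d_j$ be the projection of $v$ onto the cone $\{z:\bar a_i^Tz\le0,\ i\le j\}$. It is nonzero because $j<n$.

The vector $z(\tau_j)$ is the projection of $v$ onto $\{z:\bar a_i^Tz\le e^{(U_i-w_j)/\varepsilon}\text{ for all }i\}$. The restrictions with $i>j$ are slack there, since $|z|\le1$. As $\varepsilon\to0$, the set defined by the others shrinks to the cone above. So $z(\tau_j)\to d_j$.

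It follows that $\mathbb P_\varrho(\alpha>0)=\mathbb P_\varrho(\varrho R>1)$ tends to $w_j$ at time $\tau_j$. This probability does not decrease afterwards, and $\Gamma\ge\frac1\pi\mathbb P_\varrho(\alpha>0)\,\theta'$.

Since $\bar a_{j+1}^Td_{j+1}\le0$, the angle between $d_j$ and $d_{j+1}$ is at least the positive part of $\bar a_{j+1}^Td_j/|d_j|$. This positive part is independent of $w_j$ and has mean at least $1/\sqrt{2\pi n}$. Apply Fatou's lemma to the intervals $[\tau_j,\tau_{j+1}]$:
$$\liminf_{\varepsilon\to0}\mathbb E[S]\ge\frac1\pi\sum_{j=0}^{n-2}\frac{j+\frac12}{\sqrt{2\pi n}}=\frac{(n-1)^2}{(2\pi)^{3/2}\sqrt n}.$$
As $(2\pi)^{3/2}<16$, every sufficiently small $\varepsilon$ gives the claim. ∎

**Remark:** We have not determined whether the logarithms in Theorems 9c) and 10a) are necessary.
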